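\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{PROBE: Adaptive Client Sampling Solves Convex Federated Learning
with $\tilde\Theta(\sqrt d)$ Queries per Client}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Client sampling is meant to reduce participation in Federated Learning (FL),
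but good sampling probabilities depend on all clients and go stale as the
model moves. We ask how many client queries are needed when those spent on
computing the probabilities are also counted. For $m$ general convex losses in
$d$ dimensions, the best known high-accuracy bound is $O(md\log(1/\epsilon))$,
attained by cutting-plane methods with full participation. We present PROBE, an
unbiased sampling scheme that scores each client at a few random points around
the current model. It gives a polynomial-time algorithm with
$\tilde O\big((m\sqrt d+\mathrm{poly}(d))\log(1/\epsilon)\big)$ queries, under
no smoothness, conditioning or heterogeneity assumption. We also prove that, for
polynomially small $\epsilon$, every randomized algorithm needs
$\tilde\Omega\big(m\min\{d,\sqrt d\log(1/\epsilon)\}\big)$ queries. When there
are many clients, the oracle complexity of convex finite-sum minimization is
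therefore $\tilde\Theta(m\sqrt d\log(1/\epsilon))$ down to accuracy
$e^{-\sqrt d}$. Up to logarithms, this is a factor $\sqrt d$ below what any
non-adaptive sampling scheme can achieve.
\end{abstract}

\section{Introduction}

In Federated Learning (FL), a server minimizes the average of losses held by
many clients, and it can afford to involve only some of them in each
round~\cite{fedavg}. Importance sampling chooses these clients according to
their updates~\cite{chen}. The DELTA scheme of Wang, Guo, Lin and
Tang~\cite{delta} scores clients by gradient diversity and local variance.
Computing such scores exactly requires information from every client, so
practical versions reuse old gradients. Wang et al.\ leave the design of
efficient adaptive samplers as a direction for future work.

Behind this lies a basic question: \emph{once every contact with a client is
counted, how much can adaptive sampling save?} Existing theory offers little
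encouragement.
\textbf{1) In the dimension-free theory, it saves nothing in the worst case.}
For equally smooth losses, lower bounds that allow adaptive selection are
matched by uniform sampling, for both convex~\cite{ws} and
nonconvex~\cite{peng} problems.
\textbf{2) In the high-accuracy theory, the best known general methods do not
sample at all.} If the cost must be logarithmic in the accuracy and independent
of conditioning, one runs a cutting-plane method~\cite{ny,gls} and queries all
$m$ clients in each of its iterations. At best this costs
$O(md\log(1/\epsilon))$ queries. To our knowledge, no better bound is known for
general convex losses, however large $m$ is.

We show that in the second setting adaptive sampling replaces $d$ by $\sqrt d$,
and that no further polynomial improvement is possible.

\paragraph{Toy Example and Motivation.}
On $[0,1]$, let $F_i(x)=-x$ for $i<m$ and $F_m(x)=-x+2m\max\{0,x-0.1\}$. The
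minimizer $0.1$ is determined by client $m$ alone. At $x=0$ all clients have the
same gradient, so no gradient-based score can single out that client. Now
\emph{probe} every client at $x=1$, and compare its loss with its tangent line
at $0$. Only client $m$ deviates. By convexity, the same probe certifies that
all other losses are linear on the whole interval.

In $d$ dimensions, a deterministic certificate of this kind needs $d+1$ probes.
We use $O(\log m)$ random probes instead. A convex set that contains most of a
log-concave distribution also contains an ellipsoid around its mean, so a few
random probes bound a client's nonlinearity on an entire ellipsoid. The
difficulty is to choose the distribution. It must be narrow enough that few
clients appear important, and wide enough that about $\sqrt d$ ellipsoids lead
to the solution.

\paragraph{Our contributions.}
\begin{itemize}
\item We present PROBE, an unbiased sampling scheme. After $O(\log m)$ loss
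evaluations per client, it selects $\tilde O(\sqrt m\,\mathrm{poly}(d))$ clients
that represent the global objective uniformly on an ellipsoid
(Theorem~\ref{thm:probe}).
\item We give a polynomial-time algorithm, FedPROBE, that refreshes its sampling
probabilities only $O(\sqrt d\log d)$ times for each halving of the error. It
makes $\tilde O\big((m\sqrt d+\mathrm{poly}(d))\log(1/\epsilon)\big)$ queries in
total (Theorem~\ref{thm:upper}).
\item We prove a lower bound for all randomized algorithms and all selection
rules, biased or unbiased (Theorem~\ref{thm:lower}). With many clients, it
matches FedPROBE in $m$, $d$ and $\log(1/\epsilon)$ up to a factor
$O(\log^3 m)$ (Corollary~\ref{cor:tight}).
\end{itemize}

\section{Related Work}

Client sampling schemes such as~\cite{chen,delta} reduce the variance of one
update at a time. Variance reduction~\cite{svrg,katyusha} gives linear
convergence, at a cost that grows polynomially with the condition number. The
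closest conditioning-free result for sums is due to Dong et al.~\cite{dong}. It
uses $\tilde O(\sum_i d_i)$ queries when loss $i$ depends on $d_i$ known
coordinates, which is $\tilde O(md)$ in general. For convex programs with $m$
constraints, Clarkson's method~\cite{clarkson} makes $\tilde O(md)$ constraint
checks. Lee and Sidford~\cite{ls} solve linear programs in $\tilde O(\sqrt d)$
iterations, using the explicit constraint matrix. Our upper bound gives the same
number of passes over arbitrary convex functions presented as black boxes.

The algorithm builds on several earlier ideas. A pilot sample of size about
$\sqrt m$ appears in Clarkson's method, and subtracting tangent planes is the
control variate of SVRG~\cite{svrg}. Jambulapati et al.~\cite{jlls} compute
importance scores from log-concave samples in order to sparsify sums of norms.
We use the entropic barrier~\cite{be,chewi}, whose link to sampling is developed
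in~\cite{ah}, with a proximal form~\cite{tkc} of two-phase path
following~\cite{nn}. The new step is to build the barrier from the pilot sample
alone, and to use the distributions that define it to certify all other clients.

The lower bound adapts the wall function that Bubeck et al.~\cite{wall}
introduced for parallel optimization. Hiding the links of a chain among many
component functions follows Carmon et al.~\cite{ball} and Woodworth and
Srebro~\cite{ws}.

\section{Theoretical Analysis and a New FL Sampling Strategy}

Section~\ref{sec:ass} states the model, Section~\ref{sec:lower} gives the lower
bound, and Section~\ref{sec:probe} presents the sampling scheme. We consider
\[
f^*=\min_{x\in\X}\Big[f(x):=\frac1m\sum_{i=1}^mF_i(x)\Big],
\]
where $m,d\ge2$ and $\X$ is the Euclidean unit ball of $\R^d$. Fix a minimizer
$x^*$. An \emph{$\epsilon$-solution} is a point $x\in\X$ with
$f(x)\le f^*+\epsilon$.

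\subsection{Assumptions}\label{sec:ass}

\begin{assumption}[Convexity]\label{a1}
Each $F_i:\R^d\to\R$ is convex.
\end{assumption}
\begin{assumption}[Bounded Range]\label{a2}
$f\le f^*+1$ on $\X$.
\end{assumption}
\begin{assumption}[Client Oracle]\label{a3}
A query $(i,x)$ returns $F_i(x)$ and a subgradient of $F_i$ at $x$. The server
has no other access to the losses.
\end{assumption}

Assumption~\ref{a2} only fixes the unit in which $\epsilon$ is measured. A
\emph{round} sends one point to a set of clients, and a \emph{full round} sends
it to all $m$ clients. Running time counts arithmetic operations on real numbers.

\begin{table}[t]
\centering\small
\caption{\textbf{Client queries needed for an $\epsilon$-solution of a convex
finite sum.} Secondary logarithmic factors are omitted, and $\mathsf{cond}$ is
the condition number. The last two rows are for $\epsilon\le m^{-2}d^{-5}$.}
\begin{tabular}{lll}
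\toprule
Method & Queries & Additional assumption\\
\midrule
Stochastic subgradient~\cite{ny} & $1/\epsilon^2$ & $1$-Lipschitz losses\\
Katyusha~\cite{katyusha} & $(m+\sqrt{m\,\mathsf{cond}})\log(1/\epsilon)$
 & smooth, strongly convex\\
Cutting planes~\cite{ny} & $md\log(1/\epsilon)$ & none\\
\textbf{FedPROBE} & $(m\sqrt d+d^{O(1)})\log(1/\epsilon)$ & none\\
\midrule
Lower bound, non-adaptive sampling & $md\log(1/\epsilon)$ & \\
\textbf{Lower bound, all algorithms} & $m\min\{d,\sqrt d\log(1/\epsilon)\}$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Limits of Client Sampling}\label{sec:lower}

\begin{theorem}[Lower bound for every sampling rule]\label{thm:lower}
There is a universal constant $c>0$ such that the following holds. Let
$d\ge576\log(100md^2)$ and $\epsilon\le m^{-2}d^{-5}$. Suppose a randomized
algorithm finds an $\epsilon$-solution with probability at least $1/3$ on every
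instance of Assumptions~\ref{a1}--\ref{a3} with $1$-Lipschitz losses. Then its
worst-case number of queries is at least
\[
c\,m\,\min\Big\{\frac{d}{\log(md)},\ \sqrt{\frac{d}{\log(md)}}\,
\log\frac1\epsilon\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}[Non-adaptive sampling]\label{rem:oblivious}
Suppose the sequence of queried clients is independent of the replies, as with
full participation or fixed sampling probabilities. With $N$ queries in total,
some client receives at most $N/m$ in expectation. Give that client a hard convex
function and give the others zero. The bounded-error lower bound for a single
function~\cite{bgp}, with Markov's inequality, shows that success probability
$2/3$ requires $N=\Omega(md\log(1/\epsilon))$ for the same range of $\epsilon$.
\end{remark}

\subsection{Proposed Sampling Strategy: PROBE}\label{sec:probe}

The algorithm works in epochs, each of which halves the error. Put
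$\kappa=2\cdot10^4d^3$ and $R=\kappa+1$.

\begin{definition}[Localizer]
A pair $(E,\Delta)$ is a localizer if $E\subseteq\X$ is a full-dimensional
ellipsoid, $f\le f^*+\Delta$ on $E$, and $x^*$ lies in the dilate of $E$ by the
factor $\kappa$ about its center.
\end{definition}

The pair $(\X,1)$ is a localizer. At the start of an epoch we change coordinates
so that $E$ is the unit ball $\B$, and we divide the losses by $\Delta$. From now on,
\begin{equation}\label{eq:norm}
\B\subseteq\X,\qquad f\le f^*+1\text{ on }\B,\qquad \|x^*\|\le\kappa .
\end{equation}

\paragraph{Splitting off the linear part.}
One full round at the origin gives subgradients $g_i$. Define
\[
r_i(x)=\tfrac1m\big(F_i(x)-F_i(0)-\ip{g_i}{x}\big),\qquad
r=\sum_i r_i,\qquad g=\tfrac1m\sum_ig_i .
\]
Each \emph{residual} $r_i$ is convex and nonnegative, and
$f(x)=f(0)+\ip gx+r(x)$. By~\eqref{eq:norm}, $\|g\|\le1$. Hence
\begin{equation}\label{eq:res}
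r(x)\le f(x)-f^*+\kappa\qquad\text{for }x\in\X\cap\kappa\B .
\end{equation}

\paragraph{The pilot region.}
Include each client independently with probability $m^{-1/2}$ in a \emph{pilot}
set $S_0$, and let
\begin{equation}\label{eq:K}
K_0=\Big\{x\in\X\cap\kappa\B:\ \sum_{i\in S_0}r_i(x)\le R\Big\},\qquad
K=\tfrac78K_0 .
\end{equation}
Testing membership in $K$ involves only the pilot. By \eqref{eq:norm} and
\eqref{eq:res}, $K_0$ contains $\B$ and $x^*$. Therefore
\begin{equation}\label{eq:Q}
Q:=\tfrac78\,\mathrm{conv}(\B\cup\{x^*\})\subseteq K\subseteq\X\cap\kappa\B,
\qquad f\le f^*+1\text{ on }Q .
\end{equation}

For $\theta\in\R^d$, let $\pi_\theta$ be the distribution on $K$ with density
proportional to $e^{\ip\theta x}$. Write $\mu_\theta$ for its mean and
$\Sigma_\theta$ for its covariance, and define the dual pair of norms
\[
\|x\|_\theta=(x^\top\Sigma_\theta^{-1}x)^{1/2},\qquad
\|u\|_\theta^*=(u^\top\Sigma_\theta u)^{1/2}\le\kappa\|u\| .
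\]

\paragraph{The sampling probability.}
Given $\alpha,\delta_0\in(0,1/2)$, set
\[
k=\lceil12\log(m/\delta_0)\rceil,\qquad
P=10\alpha^{-2}\big(d\log(3m)+\log(2/\delta_0)\big).
\]
PROBE at $\theta$ draws independent points $y_1,\dots,y_k\in K$, each within
total variation distance $0.01$ of $\pi_\theta$, and sends them to all clients.
Client $i$ then joins the \emph{cohort} $S$ independently with probability
\begin{equation}\label{eq:p}
p_i=\min\Big\{1,\ \frac1m+\frac PR\max_{j\le k}r_i(y_j)\Big\}.
\end{equation}
The cohort defines a convex surrogate, which is an unbiased estimate of $f$ at
every fixed point:
\[
\hat f(x)=f(0)+\ip gx+\hat r(x),\qquad \hat r=\sum_{i\in S}\frac{r_i}{p_i}.
\]

\begin{theorem}[Guarantee of PROBE]\label{thm:probe}\leavevmode
\begin{enumerate}
\item[(a)] Fix any pilot and any $\theta$. The ellipsoid
$\{x:\|x-\mu_\theta\|_\theta\le1/8\}$ lies in $K$. With probability at least
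$1-2\delta_0$, every point $x$ of it satisfies
\begin{equation}\label{eq:model}
|\hat f(x)-f(x)|\le\alpha\,(r(x)+R).
\end{equation}
\item[(b)] Let $H=d\log(17\kappa\sqrt d)+\log(1/\delta_0)$. With probability at
least $1-\delta_0$ over the pilot, every choice of probes in $K$ gives
$\sum_ip_i\le1+8(d+1)HPk\sqrt m$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:probe}.

\begin{remark}[Difference from gradient-based sampling]
A gradient-based score describes a client at the current model. The score
in~\eqref{eq:p} bounds the client's nonlinearity on a whole neighborhood. The
server may therefore reuse one cohort for any number of adaptively chosen points
in that neighborhood, with no assumption on how fast the gradients change.
\end{remark}

\section{FedPROBE: The Complete Algorithm}

The ellipsoids of Theorem~\ref{thm:probe} are the Dikin ellipsoids of the
entropic barrier of $K$. An interior-point method with this barrier passes
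through only $\tilde O(\sqrt d)$ of them. FedPROBE runs such a method and draws a
new cohort at each step. It starts from the localizer $(\X,1)$, performs
$\lceil\log_2(1/\epsilon)\rceil$ epochs of Algorithm~\ref{alg}, and outputs the
center of the last ellipsoid. Its parameters are
\[
\rho=0.01,\qquad V=32d\log\kappa,\qquad \alpha=\frac{\rho^4}{68V\kappa},\qquad
\delta_0=\frac{\delta}{d^{C}\log(2/\epsilon)},
\]
where $\delta$ is the failure probability and $C$ is a large universal constant.
The standard subroutines it calls are specified in Lemma~\ref{lem:tools}.

\begin{algorithm}[t]\small
\caption{One epoch of \textbf{FedPROBE}}\label{alg}
\begin{algorithmic}[1]
\Require a localizer $(E,\Delta)$, normalized as in \eqref{eq:norm}
\State Query all clients at $0$, draw the pilot, and define $K$ by \eqref{eq:K}.
Set $\theta\gets0$.
\While{a fresh estimate $\hat\mu$ of $\mu_\theta$, with Euclidean error at most
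$0.1$, has $\|\hat\mu\|>0.4$}
  \State $\theta\gets\theta-\hat\mu/\kappa^2$
\EndWhile
\State $t\gets\rho/(2\kappa)$, $b\gets\theta$; \textsc{Recenter}
\While{$\|b\|>\rho/(2\kappa)$}
  \State Multiply $(t,b,\theta)$ by $1-\rho/(2\sqrt d)$; \textsc{Recenter}
\EndWhile
\State $b\gets0$; \textsc{Recenter}
\While{$t<32d$}
  \State Multiply $(t,\theta)$ by $\min\{1+\rho/(2\sqrt d),\,32d/t\}$;
  \textsc{Recenter}
\EndWhile
\State With $\hat f,\hat x,\cE$ from the last call, let
$\cL=\{x\in\cE:\hat f(x)\le\hat f(\hat x)+1/8\}$.
\State Find an ellipsoid $E'\subseteq\cL$ whose $2d^2$-dilate contains $\cL$.
\State \Return $(E',\Delta/2)$, in the original coordinates
\Statex
\Procedure{Recenter}{}
\State Using the pilot, compute $\rho^2$-accurate estimates
$\hat\mu,\hat\Sigma$ of $\mu_\theta,\Sigma_\theta$.
\State Put $|x|=(x^\top\hat\Sigma^{-1}x)^{1/2}$ and
$\cE=\{x:|x-\hat\mu|\le1/10\}$.
\State Run PROBE at $\theta$ to obtain a cohort and its surrogate $\hat f$.
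\State Let $\hat\Phi(x)=t\hat f(x)+\ip{\theta-b}{x}+\frac12|x-\hat\mu|^2$.
\State Using the cohort, run $\Theta(d^2\log d)$ ellipsoid steps on $\hat\Phi$
over $\cE$, and call the result $\hat x$.
\State $\theta\gets\theta+\hat\Sigma^{-1}(\hat x-\hat\mu)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence rate of FedPROBE]\label{thm:upper}
Let $\epsilon,\delta\in(0,1/2)$ and
$\Lambda=\log\big(md\log(2/\epsilon)/\delta\big)$. Under
Assumptions~\ref{a1}--\ref{a3}, FedPROBE runs in polynomial time and returns an
$\epsilon$-solution with probability at least $1-\delta$. Its number of queries is
\[
\underbrace{O\big(m\sqrt d\,\Lambda\log d\,\log(1/\epsilon)\big)}_{\text{full rounds}}
\;+\;
\underbrace{\sqrt m\,(d\Lambda)^{O(1)}\log(1/\epsilon)}_{\text{pilots and cohorts}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Since $\sqrt m\,a\le m+a^2$, the total
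is $\tilde O\big((m\sqrt d+d^{O(1)})\log(1/\epsilon)\big)$, where $\tilde O$
hides powers of $\Lambda$.

\begin{corollary}[Optimality of FedPROBE]\label{cor:tight}
There are universal constants $c,C>0$ such that, if $m\ge d^C$, $d\ge C\log m$
and $e^{-\sqrt d}\le\epsilon\le m^{-2}d^{-5}$, the optimal number $N^*$ of
queries for success probability $2/3$ satisfies
\[
\frac{c}{\log m}\ \le\ \frac{N^*}{m\sqrt d\,\log(1/\epsilon)}\ \le\ C\log^2m .
\]
\end{corollary}

Indeed, in this range $\Lambda=O(\log m)=O(d)$, so the first term of
Theorem~\ref{thm:upper} dominates. The lower bound follows from
Theorem~\ref{thm:lower} and $\log(1/\epsilon)\le\sqrt d$.

\begin{remark}[What the clients send]
The probabilities~\eqref{eq:p} use only loss values and need no normalization
across clients. Each client can toss its own coin and stay silent unless it is
selected. A client that never joins a pilot or a cohort uploads only
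$\lceil\log_2(1/\epsilon)\rceil$ subgradients during the entire run.
\end{remark}

\section{Conclusions, Limitations, and Future Works}

For convex FL with many clients, $\tilde\Theta(\sqrt d)$ queries per client and
per bit of accuracy are necessary and sufficient, on average over the clients.
Non-adaptive sampling needs $\Omega(d)$.

The result concerns convex losses with exact local oracles, so it does not cover
the stochastic nonconvex setting of~\cite{delta}. The exponent in $d^{O(1)}$ is
large and we have not optimized it. FedPROBE is therefore a complexity result,
and we make no claim about its practical speed. The optimal complexity remains
open when $m$ is a small power of $d$, and when $\epsilon$ is far below
$e^{-\sqrt d}$.

\begin{thebibliography}{99}\small
\bibitem{ah} J.~Abernethy and E.~Hazan. Faster convex optimization: simulated
annealing with an efficient universal barrier. \emph{ICML}, 2016.
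\bibitem{katyusha} Z.~Allen-Zhu. Katyusha: the first direct acceleration of
stochastic gradient methods. \emph{JMLR}, 2018.
\bibitem{bgp} G.~Braun, C.~Guzm\'an, and S.~Pokutta. Lower bounds on the oracle
complexity of nonsmooth convex optimization via information theory.
\emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{be} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal
universal self-concordant barrier. \emph{COLT}, 2015.
\bibitem{wall} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity
of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem{ball} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Thinking inside
the ball: near-optimal minimization of the maximal loss. \emph{COLT}, 2021.
\bibitem{chen} W.~Chen, S.~Horv\'ath, and P.~Richt\'arik. Optimal client sampling
for federated learning. \emph{TMLR}, 2022.
\bibitem{chewi} S.~Chewi. The entropic barrier is $n$-self-concordant.
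\emph{Geometric Aspects of Functional Analysis}, 2023.
\bibitem{clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer
programming when the dimension is small. \emph{J. ACM}, 1995.
\bibitem{dong} S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan, and G.~Ye.
Decomposable non-smooth convex optimization with nearly-linear gradient oracle
complexity. \emph{NeurIPS}, 2022.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{jlls} A.~Jambulapati, J.~R. Lee, Y.~P. Liu, and A.~Sidford. Sparsifying
sums of norms. \emph{FOCS}, 2023.
\bibitem{svrg} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent
using predictive variance reduction. \emph{NeurIPS}, 2013.
\bibitem{ls} Y.~T. Lee and A.~Sidford. Path finding methods for linear
programming. \emph{FOCS}, 2014.
\bibitem{lv06} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave
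functions: sampling, rounding, integration and optimization. \emph{FOCS}, 2006.
\bibitem{lv07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions
and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.
\bibitem{fedavg} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and
B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from
decentralized data. \emph{AISTATS}, 2017.
\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.
\bibitem{nn} Y.~Nesterov and A.~Nemirovski. \emph{Interior-Point Polynomial
Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{peng} Y.~Peng, Z.~Tang, and W.~Jia. Dense weak hiding: closing
complexity gaps in nonconvex and PL finite-sum optimization under individual
smoothness. arXiv:2609.00045, 2026.
\bibitem{tkc} Q.~Tran-Dinh, A.~Kyrillidis, and V.~Cevher. An inexact proximal
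path-following algorithm for constrained convex minimization.
\emph{SIAM J. Optim.}, 2014.
\bibitem{delta} L.~Wang, Y.~Guo, T.~Lin, and X.~Tang. DELTA: diverse client
sampling for fasting federated learning. \emph{NeurIPS}, 2023. arXiv:2205.13925.
\bibitem{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing
composite objectives. \emph{NeurIPS}, 2016.
\end{thebibliography}

\appendix

\section{Techniques}

The first two lemmas collect known results. Recall that
$A(\theta)=\log\int_Ke^{\ip\theta x}\,dx$ has gradient $\mu_\theta$ and Hessian
$\Sigma_\theta$. Its convex conjugate is the entropic barrier of $K$.

\begin{lemma}[Entropic barrier~\cite{be,chewi}]\label{lem:bar}
For every convex body $K\subset\R^d$ and every $\theta$:
\begin{enumerate}
\item[(i)] $\|\theta\|_\theta^*\le\sqrt d$, and $\ip{\theta}{y-\mu_\theta}\le d$
for all $y\in K$.
\item[(ii)] If $s=\|u\|_\theta^*<1$, then
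$(1-s)^2\Sigma_\theta\preceq\Sigma_{\theta+u}\preceq(1-s)^{-2}\Sigma_\theta$, and
\[
\|\mu_{\theta+u}-\mu_\theta-\Sigma_\theta u\|_\theta\le\frac{s^2}{1-s},\qquad
\|\mu_{\theta+u}-\mu_\theta\|_\theta\le\frac{s}{1-s}.
\]
\end{enumerate}
\end{lemma}

Part (i) holds because the barrier has parameter $d$. Part (ii) is the standard
consequence~\cite{nn} of the self-concordance of $A$.

\begin{lemma}[Standard subroutines]\label{lem:tools}
Let $D\ge2$.
\begin{enumerate}
\item[(i)] \emph{(Sampling~\cite{lv06,lv07}.)} Suppose
$\frac12\B\subseteq K\subseteq D\B$ and $\|\theta\|\le D$. With
$\mathrm{poly}(d,D,1/\eta,\log(1/\delta_0))$ membership tests and operations, one
can draw a point of $K$ within total variation distance $\delta_0$ of
$\pi_\theta$. At the same cost one can compute estimates that, with probability
$1-\delta_0$, are \emph{$\eta$-accurate}:
\[
\|\hat\mu-\mu_\theta\|_\theta\le\eta,\qquad
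(1-\eta)\Sigma_\theta\preceq\hat\Sigma\preceq(1+\eta)\Sigma_\theta .
\]
\item[(ii)] \emph{(Ellipsoid method~\cite{ny,gls}.)} Let $\cE\subseteq D\B$ be an
ellipsoid and $\varphi$ a convex function. With $O(d^2\log D)$ first-order calls,
one finds $\hat x\in\cE$ such that every ball of radius $1/D$ inside $\cE$
contains a point $y$ with $\varphi(y)\ge\varphi(\hat x)$.
\item[(iii)] \emph{(Rounding~\cite[Section~4.6]{gls}.)} Let $\cL\subseteq D\B$ be
a convex body containing some ball of radius $1/D$. With
$\mathrm{poly}(d,\log D)$ separation calls and operations, one finds an ellipsoid
$E'\subseteq\cL$ whose dilate by $2d^2$ about its center contains $\cL$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Heavy convex sets contain an ellipsoid]\label{lem:depth}
A closed convex set $\mathcal C$ with $\pi_\theta(\mathcal C)\ge0.9$ contains
every $x$ with $\|x-\mu_\theta\|_\theta\le1/4$.
\end{lemma}

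\begin{proof}
Suppose such an $x$ lies outside $\mathcal C$. Choose $u$ with
$\|u\|_\theta^*=1$ and $\ip uy<\ip ux$ for all $y\in\mathcal C$. For
$Y\sim\pi_\theta$, the variable $Z=\ip u{Y-\mu_\theta}$ is log-concave with mean
$0$ and variance $1$. Such a variable has $\Pr(Z\ge0)\ge1/e$ and density at most
$1$~\cite[Section~5]{lv07}. Since $\ip u{x-\mu_\theta}\le1/4$, we get
$\Pr(Y\notin\mathcal C)\ge\Pr(Z\ge1/4)\ge1/e-1/4>0.1$, a contradiction.
\end{proof}

\section{Analysis of PROBE. Proof of Theorem~\ref{thm:probe}}\label{app:probe}

\subsection{Accuracy of the surrogate}

Write $\mathcal D_s=\{x:\|x-\mu_\theta\|_\theta\le s\}$. Lemma~\ref{lem:depth}
gives $\mathcal D_{1/4}\subseteq K$.

Let $q_i$ be the least number with $\pi_\theta(r_i\le q_i)\ge0.9$. The set
$\{r_i\le q_i\}$ is closed and convex, so $r_i\le q_i$ on $\mathcal D_{1/4}$.
Also $\pi_\theta(r_i\ge q_i)\ge0.1$, so each probe has $r_i(y_j)\ge q_i$ with
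probability at least $0.09$. Except with probability $m(0.91)^k\le\delta_0$, we
therefore have
\[
r_i(x)\le\max_jr_i(y_j)\qquad\text{for all $i$ and all }x\in\mathcal D_{1/4}.
\]
Fix probes with this property.

Clients with $p_i=1$ contribute no error. Let $r'$ and $\hat r'$ be the parts of
$r$ and $\hat r$ that come from the other clients. For each of those clients,
$0\le r_i/p_i\le R/P$ on $\mathcal D_{1/4}$. For a fixed $x\in\mathcal D_{1/4}$,
$\hat r'(x)$ is thus a sum of independent variables in $[0,R/P]$, with mean
$r'(x)$ and variance at most $r'(x)R/P$. Bernstein's inequality gives
\[
\Pr\Big(|\hat r'(x)-r'(x)|>\tfrac\alpha2(r'(x)+R)\Big)\le2e^{-\alpha^2P/10}
=\delta_0(3m)^{-d}.
\]
Take a union bound over a $\frac1{8m}$-net of $\mathcal D_{1/8}$ in the norm
$\|\cdot\|_\theta$, of size at most $(3m)^d$.

A convex function with values in $[0,R/P]$ on $\mathcal D_{1/4}$ is
$(8R/P)$-Lipschitz on $\mathcal D_{1/8}$. Hence each of $r'$ and $\hat r'$ changes
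by at most $R/P$ between a point and its nearest net point. For all
$x\in\mathcal D_{1/8}$,
\[
|\hat f(x)-f(x)|\le\tfrac\alpha2(r'(x)+R)+3R/P\le\alpha(r(x)+R).
\]
This proves (a).

\subsection{Size of the cohort}

Let $\nu(x)=\sum_i\min\{1,r_i(x)/R\}$. The cubic grid of mesh $1/(8\sqrt d)$ has
at most $(17\kappa\sqrt d)^d$ points in $\kappa\B$. Suppose a grid point $v$ has
$\nu(v)>8H\sqrt m$. Then $\sum_{i\in S_0}\min\{1,r_i(v)/R\}$ is a sum of
independent $[0,1]$ variables with mean above $8H$. If $v\in K_0$, this sum is at
most $1$. By the Chernoff bound, that happens with probability at most $e^{-H}$.
So with probability at least $1-\delta_0$, every grid point of $K_0$ has
$\nu\le8H\sqrt m$.

Now let $x\in K$. Since $\B\subseteq K_0$, we have $x+\frac18\B\subseteq K_0$.
This ball contains a grid cube containing $x$. By Carath\'eodory's theorem, $x$ is
a convex combination of $d+1$ vertices $v_0,\dots,v_d$ of that cube. Then
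$r_i(x)\le\max_lr_i(v_l)$ for each $i$, and so
$\nu(x)\le\sum_l\nu(v_l)\le8(d+1)H\sqrt m$. Finally, \eqref{eq:p} gives
$\sum_ip_i\le1+P\sum_j\nu(y_j)$. This proves (b). \qed

\section{Convergence of FedPROBE. Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We analyze one epoch, assuming that all estimates are accurate and that
\eqref{eq:model} holds in every call of PROBE. Section~\ref{sec:count} accounts
for failures. Throughout,
\[
h(x)=tf(x)-\ip bx,\qquad 0<t\le V,\quad\|b\|\le V .
\]

\subsection{Following the central path}

\begin{definition}[Centering]
The vector $\theta$ is $\sigma$-centered for $h$ if there is a \emph{witness}
$(z,\theta')$ such that $z$ minimizes $h+\ip{\theta'}{\cdot}$ over $K$ and
$\|z-\mu_\theta\|_\theta+\|\theta'-\theta\|_\theta^*\le\sigma$.
\end{definition}

\begin{lemma}[Consequences of centering]\label{lem:witness}
Let $\theta$ be $\frac1{10}$-centered for $h$, with witness $(z,\theta')$. Then
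\begin{equation}\label{eq:witness}
\|y-z\|_\theta\le3\big(4d+h(y)-h(z)\big)\qquad\text{for all }y\in K .
\end{equation}
In particular, $h(z)\le\min_Kh+4d$, every $y\in Q$ has
$\|y-z\|_\theta\le12V\kappa$, and $\|\theta\|\le14\sqrt d\,V\kappa$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:bar}(ii) gives $\|z-\mu_{\theta'}\|_{\theta'}\le1$. For any $u$
with $\|u\|_{\theta'}^*=1/2$, it then gives
$\|\mu_{\theta'+u}-z\|_{\theta'}\le2$. Apply Lemma~\ref{lem:bar}(i) at
$\theta'+u$ and at $\theta'$:
\[
\ip{\theta'+u}{y-z}\le d+\ip{\theta'+u}{\mu_{\theta'+u}-z}
\le d+2\big(\sqrt d+\tfrac12\big)\le4d .
\]
The optimality of $z$ gives $\ip{\theta'}{y-z}\ge h(z)-h(y)$. Subtracting and
maximizing over $u$ yields $\|y-z\|_{\theta'}\le2(4d+h(y)-h(z))$. Since
$\|\cdot\|_\theta\le\frac{10}9\|\cdot\|_{\theta'}$, we obtain \eqref{eq:witness}.

The bound on $h(z)$ holds because the left side of \eqref{eq:witness} is
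nonnegative. For $y\in Q$, \eqref{eq:Q} gives
$h(y)-h(z)\le t+2\kappa\|b\|\le3V\kappa$, and hence
$\|y-z\|_\theta\le12V\kappa$. Lastly, $Q\supseteq\frac78\B$, so
$\frac74\|\theta\|\le\max_{y,y'\in Q}\ip\theta{y-y'}\le24\sqrt d\,V\kappa$.
\end{proof}

\begin{lemma}[Rescaling]\label{lem:scale}
If $\theta$ is $\frac\rho{20}$-centered for $h$ and $|c-1|\le\rho/(2\sqrt d)$,
then $c\theta$ is $\rho$-centered for $ch$.
\end{lemma}

\begin{proof}
We have $s=\|(c-1)\theta\|_\theta^*\le\rho/2$. If $(z,\theta')$ is the old
witness, use $(z,c\theta')$. By Lemma~\ref{lem:bar}(ii), its error is at most
$\frac1{1-s}\big(1.005\,\frac\rho{20}+\frac s{1-s}\big)<\rho$.
\end{proof}

\begin{lemma}[Recentering]\label{lem:center}
Suppose \textsc{Recenter} starts from a $\theta$ that is $\rho$-centered for $h$.
Let $x^\circ$ minimize $\Phi(x)=h(x)+\ip\theta x+\frac12|x-\hat\mu|^2$ over $K$.
Then \eqref{eq:witness} holds with $z=x^\circ$, and
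\begin{equation}\label{eq:close}
|x^\circ-\hat\mu|\le1.02\rho,\qquad
0\le\Phi(\hat x)-\Phi(x^\circ)\le\rho^4/2,\qquad
|\hat x-x^\circ|\le\rho^2 .
\end{equation}
The updated vector $\theta^+$ is $\frac\rho{20}$-centered for $h$.
\end{lemma}

\begin{proof}
The norm $|\cdot|$ and its dual $|\cdot|^*$ agree with $\|\cdot\|_\theta$ and
$\|\cdot\|_\theta^*$ up to a factor $1.001$. In particular
$\cE\subseteq\mathcal D_{1/8}\subseteq K$, so \eqref{eq:model} holds on $\cE$.

\emph{Step 1: the exact step is short.}
Put $\theta^\circ=\theta+\hat\Sigma^{-1}(x^\circ-\hat\mu)$. By first-order
optimality, $x^\circ$ minimizes $h+\ip{\theta^\circ}{\cdot}$ over $K$. Let
$(z,\theta')$ be the given witness. Adding the optimality inequalities of
$x^\circ$ and $z$ gives $\ip{\theta^\circ-\theta'}{x^\circ-z}\le0$. In terms of
\[
a=\hat\Sigma^{-1/2}(x^\circ-\hat\mu),\qquad
a_1=\hat\Sigma^{-1/2}(z-\hat\mu),\qquad
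a_2=\hat\Sigma^{1/2}(\theta'-\theta),
\]
this reads $\ip{a-a_2}{a-a_1}\le0$, that is,
$\|a-\frac{a_1+a_2}2\|\le\|\frac{a_1-a_2}2\|$. Therefore
\[
|x^\circ-\hat\mu|=\|a\|\le\|a_1\|+\|a_2\|\le1.001(\rho+\rho^2)\le1.02\rho .
\]
It follows that $(x^\circ,\theta^\circ)$ is itself a witness for $\theta$, with
error at most $3\rho$. So Lemma~\ref{lem:witness} applies with $z=x^\circ$.

\emph{Step 2: the cohort computes this step accurately.}
Since $h(x^\circ)\le h(0)+4d$,
\[
t\,r(x^\circ)=h(x^\circ)-h(0)-\ip{tg-b}{x^\circ}\le3V\kappa .
\]
For $y\in\frac78\B$ we have $t\,r(y)\le tR\le2V\kappa$,
$h(y)-h(x^\circ)\le3V\kappa$ and $\|y-x^\circ\|_\theta\le12V\kappa$. Hence
$\Phi(y)-\Phi(x^\circ)\le d^{O(1)}$. By convexity, for a suitable
$\lambda=d^{-O(1)}$, the ball $(1-\lambda)x^\circ+\lambda\frac78\B$ lies in $\cE$
and satisfies
\[
\Phi\le\Phi(x^\circ)+\rho^4/4,\qquad t\,r\le3V\kappa .
\]
By Lemma~\ref{lem:tools}(ii), some $y$ in this ball has
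$\hat\Phi(\hat x)\le\hat\Phi(y)$.

The function
$\hat\Phi-t\hat r=tf(0)+\ip{tg-b+\theta}{\cdot}+\frac12|\cdot-\hat\mu|^2$ varies
by at most $4V\kappa+\sqrt d+1\le5V\kappa$ on $\cE$. Using \eqref{eq:model}, we
obtain in turn $t\hat r(y)\le4V\kappa$, then $t\hat r(\hat x)\le9V\kappa$, and
then $t\,r(\hat x)\le10V\kappa$. Applying \eqref{eq:model} once more, at $\hat x$
and at $y$,
\[
\Phi(\hat x)\le\hat\Phi(\hat x)+12\alpha V\kappa\le\Phi(y)+17\alpha V\kappa
\le\Phi(x^\circ)+\rho^4/2 .
\]
Since $\Phi$ is $1$-strongly convex in $|\cdot|$, we get
$|\hat x-x^\circ|\le\rho^2$.

\emph{Step 3: the new vector is centered.}
Let $u=\theta^+-\theta$, so that $s=\|u\|_\theta^*\le1.04\rho$. Then
\[
\hat x-\mu_{\theta^+}=(\hat\mu-\mu_\theta)+(\hat\Sigma-\Sigma_\theta)u
-(\mu_{\theta+u}-\mu_\theta-\Sigma_\theta u)
\]
has $\|\cdot\|_\theta$-norm at most $\rho^2+\rho^2s+s^2/(1-s)\le2.2\rho^2$. Also
$|\theta^\circ-\theta^+|^*=|x^\circ-\hat x|\le\rho^2$. The witness
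$(x^\circ,\theta^\circ)$ for $\theta^+$ therefore has error at most
$(2.2+2.002)\rho^2/(1-s)\le5\rho^2=\rho/20$.
\end{proof}

\begin{lemma}[The path]\label{lem:path}
The first loop of Algorithm~\ref{alg} takes $d^{O(1)}$ steps. The epoch calls
\textsc{Recenter} $O(\sqrt d\log d)$ times, and every call starts from a
$\rho$-centered vector with $t,\|b\|\le V$.
\end{lemma}

\begin{proof}
The function $A$ has Hessian at most $\kappa^2I$. Since
$\frac78\B\subseteq K\subseteq\frac78\kappa\B$, Jensen's inequality gives
$A(0)-\inf A\le d\log\kappa$. Each step of the first loop decreases $A$ by at least
\[
\big(\ip{\mu_\theta}{\hat\mu}-\tfrac12\|\hat\mu\|^2\big)/\kappa^2
\ge\|\hat\mu\|^2/(4\kappa^2).
\]
So there are at most $25\kappa^2d\log\kappa$ steps, and their total length is at
most $10d\log\kappa\le V$. The loop ends with $\|\theta\|\le V$ and
$\|\mu_\theta\|\le1/2$.

By \eqref{eq:norm}, any subgradient $g'$ of $f$ at $\mu_\theta$ has
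$\|g'\|\le2$. With $b=\theta$ and $t=\rho/(2\kappa)$, the pair
$(\mu_\theta,\theta-tg')$ is a witness with error at most $2t\kappa=\rho$. So the
first call starts $\rho$-centered.

Lemmas~\ref{lem:scale} and~\ref{lem:center} maintain centering within the other
two loops. When $b$ is reset to zero, a witness $(z,\theta')$ becomes
$(z,\theta'-b)$, with error at most $\rho/20+\kappa\|b\|<\rho$. Each of these two
loops changes $t$ by a factor $d^{O(1)}$, so it has $O(\sqrt d\log d)$ iterations.
\end{proof}

\subsection{The error is halved}

\begin{lemma}\label{lem:epoch}
The output $(E',\Delta/2)$ of Algorithm~\ref{alg} is a localizer.
\end{lemma}

\begin{proof}
Consider the last call of \textsc{Recenter}, in which $h=32d\,f$. Let $\theta$ be
its starting vector and write $z=x^\circ$. By \eqref{eq:witness} and convexity,
\[
f(z)\le f(\tfrac78x^*)+\tfrac18\le f^*+\tfrac14 .
\]
By \eqref{eq:close} and $\|\theta\|_\theta^*\le\sqrt d$, we have
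$32d\,|f(\hat x)-f(z)|\le\sqrt d/100$, so $|f(\hat x)-f(z)|\le0.001$. By
\eqref{eq:res} and \eqref{eq:model},
\begin{equation}\label{eq:final}
|\hat f-f|\le0.001\,(1+f-f^*)\quad\text{on }\cE .
\end{equation}
Thus $\hat f(\hat x)\le f^*+0.253$, and \eqref{eq:final} gives $f\le f^*+1/2$ on
$\cL$. Also $E'\subseteq\cL\subseteq K\subseteq\X$.

It remains to locate $x^*$. Let $\lambda=1/(2000d)$ and $y\in Q$. By
\eqref{eq:witness}, $\|y-z\|_\theta\le108d$. Hence $z$ and $z+\lambda(y-z)$ both
lie in $\cE$. At both points $f\le f(z)+\lambda$, so \eqref{eq:final} places them
in $\cL$. In particular $\cL$ contains a ball of radius $7\lambda/8$, and
Lemma~\ref{lem:tools}(iii) applies.

Let $c'$ be the center of $E'$, and let $\|\cdot\|'$ be the norm with unit ball
$E'-c'$. In this norm $\cL$ has diameter at most $4d^2$. Since $0$ and
$\frac78x^*$ belong to $Q$, both $\|z\|'$ and $\|\frac78x^*\|'$ are at most
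$4d^2/\lambda$. Therefore
\[
\|x^*-c'\|'\le\|x^*\|'+\|z\|'+\|z-c'\|'
\le\frac{15}7\cdot\frac{4d^2}\lambda+2d^2\le\frac{10d^2}\lambda=\kappa .\qedhere
\]
\end{proof}

\subsection{Counting queries}\label{sec:count}

By Lemma~\ref{lem:epoch}, the center of the last ellipsoid is an
$\epsilon$-solution. By Lemmas~\ref{lem:witness} and~\ref{lem:path}, every
$\theta$ that is used has norm $d^{O(1)}$. So every subroutine of
Lemma~\ref{lem:tools} is called with $D,1/\eta\le d^{O(1)}$. Also
$\log(1/\delta_0)=O(\Lambda)$.

An epoch has one full round at the origin, and $k=O(\Lambda)$ full rounds in each
of its $O(\sqrt d\log d)$ calls of PROBE. Its other $(d\Lambda)^{O(1)}$ rounds
involve only the pilot or one cohort. By Theorem~\ref{thm:probe}(b) and the
Chernoff bound, each of these sets has size $\sqrt m\,(d\Lambda)^{O(1)}$, except
with probability $2\delta_0$.

The whole run has $d^{O(1)}\log(2/\epsilon)$ randomized steps. Conditional on the
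success of the earlier ones, each fails with probability $O(\delta_0)$. For $C$
large, the total failure probability is at most $\delta$. The algorithm is stopped
if it exceeds the stated budget, which can happen only after a failure. \qed

\section{The Lower Bound. Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Every client holds the same wall function. In addition, a chain of $T$ linear
constraints is scattered among the clients. The wall hides each link until the
preceding link has been found, so the algorithm must search the population $T$
times.

\subsection{The hard instance}

Set
\[
\gamma=2\sqrt{\frac{\log(100md^2)}d}\le\frac1{12},\qquad
T=\Big\lfloor\min\Big\{\frac1{8\gamma^2},\
\frac{\log(1/\epsilon)}{16\gamma}\Big\}\Big\rfloor .
\]
Then $1\le T\le d/2$ and $(T+1)\gamma^2\le1/4$. Define $q\in(0,1)$ by
$q+1/q=2+8\gamma^2$. From $(1-q)^2=8\gamma^2q$ we get $2\gamma\le1-q\le3\gamma$
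and $q\ge e^{-4\gamma}$.

Draw a uniformly random orthonormal frame $v_0,\dots,v_T$, and write
$x_j=\ip{v_j}x$. Independently, draw i.i.d.\ uniform \emph{owners}
$\iota_1,\dots,\iota_T\in[m]$. For $0\le s\le T$ and $1\le j\le T$, define
\begin{align*}
W_s(x)&=\max\big\{\ip ux:\ \|u\|\le1,\ |\ip u{v_l}|\le\gamma
\text{ for all }l\le s\big\},\\
\phi_0(x)&=2-q-\gamma x_0,\qquad
\phi_j(x)=\gamma\sum_{l<j}x_l+\frac{x_{j-1}-x_j}{8\gamma},\\
G_i(x)&=\max\Big\{1,\ W_T(x),\ \phi_0(x),\ \max_{j:\,\iota_j=i}\phi_j(x)\Big\}.
\end{align*}
The oracle returns a subgradient of the first maximal term, in the order
$1,W_T,\phi_0,\phi_1,\dots$. For a wall $W_s$ it uses the maximizer $u$ of least
norm.

Each $G_i$ is convex and $(\sqrt d/2)$-Lipschitz. We take
$F_i(x)=G_i(\sqrt d\,x)/d$. These losses are $\frac12$-Lipschitz, so they satisfy
Assumption~\ref{a2}. We work in the coordinates of the $G_i$.

For a point $x$ put $w_j=1-\gamma\sum_{l<j}x_l$, where $0\le j\le T+1$. Then
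$w_0=1$, and
\begin{equation}\label{eq:chain}
\phi_0(x)-1=w_1-qw_0,\qquad
8\gamma^2(\phi_j(x)-1)=w_{j-1}-(q+1/q)w_j+w_{j+1}.
\end{equation}
The point $\bar x=\frac{1-q}\gamma\sum_{j=0}^Tq^jv_j$ has $w_j=q^j$. It satisfies
$\phi_j(\bar x)=1$ for all $j$, $W_T(\bar x)\le\gamma\sum_j\bar x_j\le1$, and
$\|\bar x\|^2\le8(T+1)\le d$. So every $G_i$ attains its minimum value $1$ at
$\bar x$, and $\bar x$ lies in the domain. An $\epsilon$-solution must therefore
satisfy
\begin{equation}\label{eq:feas}
W_T(x)\le1+\eta\quad\text{and}\quad\phi_j(x)\le1+\eta\text{ for all }j,
\qquad\text{where }\eta=md\epsilon .
\end{equation}

\subsection{Blind points}

For $s<T$, let $y$ be the component of $x$ orthogonal to $v_0,\dots,v_s$. Call $x$
\emph{$s$-blind} if $|x_j|\le\gamma\|y\|$ for all $j>s$.

\begin{lemma}[Later links are hidden]\label{lem:hide}
If $x$ is $s$-blind, then $W_T$ and $W_s$ have the same value and the same
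least-norm maximizer at $x$. Moreover,
\begin{equation}\label{eq:wall}
W_T(x)\ \ge\ \gamma\sum_{l\le s}x_l+\frac{\|y\|}2\ \ge\ \phi_j(x)
\qquad\text{for all }j\ge s+2 .
\end{equation}
The first inequality also holds when $s=T-1$.
\end{lemma}

\begin{proof}
Let $u$ be the least-norm maximizer for $W_s$. Its component orthogonal to
$v_0,\dots,v_s$ is a multiple of $y$, because projecting that component onto the
span of $y$ preserves both feasibility and value. Blindness then gives
$|\ip u{v_j}|\le\gamma$ for $j>s$. So $u$ is feasible for $W_T$, which proves the
first claim.

The vector $\gamma\sum_{l\le s}v_l+y/(2\|y\|)$ is feasible for $W_s$, with the last
term omitted if $y=0$. This gives the first inequality. For $j\ge s+2$,
\[
\phi_j(x)\le\gamma\sum_{l\le s}x_l+T\gamma^2\|y\|+\|y\|/4,
\]
and $T\gamma^2\le1/4$ gives the second.
\end{proof}

\begin{lemma}[Blind points are not solutions]\label{lem:blind}
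No point that is $s$-blind for some $s<T$ satisfies \eqref{eq:feas}.
\end{lemma}

\begin{proof}
Suppose one does. Put $a_j=w_{j+1}-qw_j$ and $b_j=w_j-qw_{j+1}$. The last
expression in \eqref{eq:chain} equals both $a_j-a_{j-1}/q$ and $b_{j-1}-b_j/q$.
Thus \eqref{eq:feas} gives
\[
a_0\le\eta,\quad a_j\le a_{j-1}/q+\eta,\qquad
b_0\ge1-q^2-\eta,\quad b_j\ge qb_{j-1}-\eta .
\]
Iterating,
\[
a_T\le(T+1)q^{-T}\eta,\qquad b_T\ge q^T(1-q^2)-(T+1)\eta .
\]

On the other hand, \eqref{eq:feas}, \eqref{eq:wall} and blindness give
$w_T+\eta\ge\|y\|/2-T\gamma^2\|y\|\ge\|y\|/4$. Hence
$\gamma x_T\le4\gamma^2(w_T+\eta)$. Since $w_{T+1}=w_T-\gamma x_T$ and
$12\gamma^2\le1-q$,
\[
b_T-2a_T=-(1-q)w_T+(2+q)\gamma x_T\le-(1-q)w_T+(1-q)(w_T+\eta)\le\eta .
\]
Combining the last two displays yields $q^T(1-q^2)\le4(T+1)q^{-T}\eta$. Therefore
\[
md\epsilon=\eta\ \ge\ \frac{q^{2T}(1-q)}{4(T+1)}\ \ge\ 2\gamma^3e^{-8\gamma T}
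\ >\ d^{-3/2}\sqrt\epsilon ,
\]
which contradicts $\epsilon\le m^{-2}d^{-5}$.
\end{proof}

\subsection{Each link costs $\Omega(m)$ queries}

Consider an algorithm with at most $N\le mT/32$ queries, and fix its random seed.
Run it against a simulated oracle that keeps a stage counter $s$, initially $0$.
In stage $s$, a query to client $i$ is answered, with the same tie-breaking, from
\[
\max\Big\{1,\ W_s,\ \phi_0,\ \max_{j\le s+1:\,\iota_j=i}\phi_j\Big\}.
\]
If $i=\iota_{s+1}$, the counter then increases by one. The simulation stops if it
reaches stage $T$.

\emph{All points are blind with high probability.}
In stage $s<T$, the history is determined by the owners and $v_0,\dots,v_s$. Given
these, each later $v_j$ is uniform on the unit sphere of a subspace of dimension
at least $d/2$. By concentration on the sphere, the next query, or the output,
fails to be $s$-blind with probability at most $2Te^{-d\gamma^2/4}$. The
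probability of any such failure is at most $2(N+1)T/(100md^2)\le0.02$.

\emph{Stage $T$ is rarely reached.}
Fix the frame and $\iota_1,\dots,\iota_s$. Until client $\iota_{s+1}$ is queried,
the sequence of clients queried in stage $s$ does not depend on $\iota_{s+1}$. So
with probability at most $1/4$, stage $s$ is reached and ends within $m/4$
queries. To reach stage $T$ within $mT/32$ queries, at least $7T/8$ stages must
end this quickly. By Markov's inequality, this has probability at most $2/7$.

Outside these two events, Lemma~\ref{lem:hide} shows that the simulation agrees
with the true oracle, and Lemma~\ref{lem:blind} shows that the output is not an
$\epsilon$-solution. The success probability is thus at most $0.02+2/7<1/3$.
Averaging over the seed, the same bound holds on some fixed instance. An algorithm
as in the theorem therefore needs more than $mT/32$ queries, which is the stated
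bound. \qed

\end{document}
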